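# Sharp Convergence Bounds for Multirate SGD with Linear Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multirate SGD recomputes the gradient of parameter group $j$ once every $k_j$ steps and lets the group drift along the stored direction in between. We determine the worst-case behavior of this method on $L$-smooth nonconvex losses, for any number of nested time scales and without assuming bounded gradients. With stepsize $h$ and longest period $k$, the stepsize threshold is exactly $hLk<2$. Throughout this range, the mean squared gradient over $T$ steps is at most
$$\bigl(1+O(\sqrt{hLk})\bigr)\,\frac{2\Delta/(hT)+hL\sum_jk_j\sigma_j^2}{2-hLk},$$
where $\Delta$ is the initial loss gap and $\sigma_j^2$ is the gradient variance of group $j$. Both terms are optimal up to a universal factor for every choice of stepsize, periods and variances, and that factor tends to one as $hLk\to0$. The upper bound extends to momentum. These results strengthen and correct the convergence theorem of Vlaar and Leimkuhler.

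## 1. Introduction

Numerical integrators often save work by evaluating the slow components of a system less often than the fast ones (Gear & Wells, 1984). Vlaar & Leimkuhler (2022) brought this idea to neural network training. They update the last layer of a network at every step and backpropagate through the other layers once every $k$ steps. Between these evaluations the slow layers keep moving along a straight line, a device they call *linear drift*.

A one-dimensional example shows what can be hoped for. On the loss $Ly^2/2$, following one stochastic gradient for $k$ steps of size $h$ amounts to one SGD step of size $hk$. Convergence therefore requires $hLk<2$, and the noise floor grows by a factor of about $k$.

With several groups the situation could be worse. Faster groups alter the gradient while a slow group is committed to its direction, and their noise reaches every other time scale. We prove that these interactions do not shrink the stepsize range at all, and that they cost at most a constant factor in the error, however many scales there are.

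Our results are the following.

- (Section 3) We prove a convergence bound for any number of nested time scales, under smoothness and bounded variance alone. It includes momentum, which the original algorithm uses but its analysis omits.
- (Section 3) Without momentum, we show that the stepsize range is exact and that both terms of the bound are sharp. We also show that the earlier bound fails when the slow stochastic gradient is stored and reused.
- (Section 4) For two time scales we give small explicit constants. We also allow larger stepsizes when the slow gradient has a smaller Lipschitz constant.
- (Appendix A) For arbitrary unsynchronized schedules we prove convergence whenever $hLk<\sqrt3$.

## 2. Background

Let $\theta^0,\theta^1,\dots$ be the iterates of a method for minimizing $f:\mathbb R^n\to\mathbb R$. Write
$$\Delta=f(\theta^0)-\inf f,\qquad A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2 .$$
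For vanilla SGD with gradient variance $\sigma^2$ and $hL<2$, Ghadimi & Lan (2013) proved
$$A_T\le\frac{2\Delta/(hT)+hL\sigma^2}{2-hL}.\tag{1}$$

For multirate SGD with periods $1$ and $k$ and no momentum, Theorem 3.3 of Vlaar & Leimkuhler (2022) states that
$$A_T\le\frac{2\Delta}{hT}+hLM\ell\Bigl(\frac{hLk^2}{3}+1\Bigr).\tag{2}$$
Here $\ell$ counts the parameter groups, $M$ bounds the squared norm of every stochastic gradient, and $h$ is the stepsize per iteration, as in their proof. To our knowledge, (2) is the only previous guarantee stated for this scheme. Its hypothesis excludes quadratic losses, and its second term remains even when the gradients are exact.

## 3. Multirate SGD on Many Time Scales

Section 3.1 defines the method and Section 3.2 states the main results.

### 3.1. The Partitioned Scheme

Split the parameters as $\theta=(\theta_1,\dots,\theta_\ell)$ and give group $j$ an integer period $k_j\ge1$. The periods are *nested*: of any two, the smaller divides the larger. Let $k=\max_jk_j$, and let $T$ be a multiple of $k$.

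At step $t$, the most recent refresh of group $j$ is $\tau_j(t)=k_j\lfloor t/k_j\rfloor$. Its stored exact and stochastic gradients are
$$u_j^t=\nabla_jf(\theta^{\tau_j(t)}),\qquad G_j^t=u_j^t+\xi_j^{\tau_j(t)} .$$
With momentum $\mu\in[0,1)$, and with $p^t=G^t=0$ for $t<0$, the method is
$$p_j^t=\mu p_j^{t-k_j}+G_j^t,\qquad \theta^{t+1}=\theta^t-hp^t.\tag{3}$$
For periods $1$ and $k$, this is Algorithm 1 of Vlaar & Leimkuhler (2022) with fast stepsize $h$. The nested extension is also their proposal.

A *window* of group $j$ is the stretch between two of its refreshes. A *cycle* is the stretch between consecutive multiples of $k$. Groups of period $k$ are *slow* (subscript $S$), and all others are *fast* (subscript $F$).

### 3.2. Convergence Analysis

**Assumption 3.1.** The loss $f$ is differentiable and bounded below, and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.2.** Let $\mathcal F_t$ be the history before the samples of step $t$ are drawn. Then $\mathbb E[\xi_j^t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_j^t\|^2\le\sigma_j^2$.

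The noise may depend on the iterate and may be correlated across groups. It enters our bounds through
$$V=\sum_{j=1}^\ell k_j\sigma_j^2 .$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, put $\gamma=h/(1-\mu)$, and suppose that $\gamma Lk<2$. Then the iterates (3) satisfy*
$$A_T\le\bigl(1+C_\mu\sqrt{hLk}\bigr)\,\frac{2\Delta/(\gamma T)+\gamma LV}{2-\gamma Lk},\tag{4}$$
*where $C_\mu$ depends only on $\mu$.*

The proof is in Appendix B. The fraction in (4) is exactly the SGD bound (1) for $T/k$ steps of size $\gamma k$ and variance $V/k$. A cycle is thus about as good as one synchronous step in which group $j$ averages $k/k_j$ samples.

For fixed $\mu$, the choice $\gamma=\min\{1/(Lk),\sqrt{2\Delta/(LVT)}\}$ gives
$$A_T=O\Bigl(\frac{L\Delta k}{T}+\sqrt{\frac{L\Delta V}{T}}\Bigr).$$
If $\Delta,V>0$, it also gives
$$A_T\le(1+o(1))\sqrt{2L\Delta V/T}\qquad(T\to\infty).\tag{5}$$

In the momentum-free setting of (2), the theorem is sharp.

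**Theorem 3.4.** *Let $\mu=0$. Fix any $L,h>0$, nested periods and variances, and put $\rho=hLk$. Each statement below holds for some problem satisfying Assumptions 3.1 and 3.2. In (i) and (ii) the gradients are exact and $\Delta>0$ is arbitrary.*

*(i) If $\rho\ge2$, then $A_T\ge L\Delta/2$ for every $T$.*

*(ii) If $\rho<2$, then*
$$\lim_{T\to\infty}TA_T\ge\max\Bigl\{\frac14,\,1-\rho\Bigr\}\frac{2\Delta}{h(2-\rho)} .$$

*(iii) If $\rho<2$, then*
$$\liminf_{T\to\infty}A_T\ge\max\Bigl\{10^{-4},\,1-\frac{3\rho}2\Bigr\}\frac{hLV}{2-\rho}.$$

Part (iii) holds even when only the fast groups are noisy. Their noise can be amplified by $1/(2-\rho)$ although their own steps are far from the threshold.

**Proposition 3.5.** *For $\mu=0$, periods $1$ and $k\ge2$, and $h=k^{-2}$, there is a problem satisfying the hypotheses of (2) on which $\liminf_TA_T$ is at least $3(k-1)/64$ times the right side of (2).*

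Both results are proved in Appendix C. Proposition 3.5 shows that no constant factor repairs (2) for the method (3). The proof of (2) treats the stored gradient as unbiased given the current iterate, but that iterate depends on the stored sample. Under the hypotheses of (2), Theorem 3.3 applies with $V=(k+1)M$.

The proof of (2) is valid for a different method, which draws a fresh sample at the stale point at every step and so saves no backpropagation. For that method, (4) holds with $V=\sum_j\sigma_j^2$ (Remark B.4). This removes both the $k^2$ term and the bounded-gradient hypothesis.

## 4. Two Time Scales and Fine-Tuning

### 4.1. An Explicit Bound

Fine-tuning uses one fast group of period $1$ and one slow group of period $k$. In this case we can also exploit a slowly varying gradient.

**Theorem 4.1.** *In this setting, let $\mu=0$ and let Assumptions 3.1 and 3.2 hold. Suppose that $\theta\mapsto\nabla_Sf(\theta)$ is $L_S$-Lipschitz with $0<L_S\le L$, and put $\Lambda=L+(k-1)L_S$. If $h\Lambda<2$, then*
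$$A_T\le\bigl(1+\sqrt{h\Lambda}\bigr)^4\,\frac{2\Delta/(hT)+h\Lambda\sigma_S^2+4hL\sigma_F^2}{2-h\Lambda}.$$

One may always take $L_S=L$, so that $\Lambda=Lk$.

### 4.2. Complexity Analysis

**Exact gradients.** Take $k=\lceil L/L_S\rceil$ and $h=1/(2L)$. Theorem 4.1 gives
$$A_T\le\frac{64L\Delta}{T}\le\frac{64L_S\Delta}{T/k}.$$
The number of steps has the same order as for gradient descent, while the number $T/k$ of full backward passes is governed by $L_S$.

**Noisy gradients.** Let each step cost $c_F$, and let each slow refresh cost a further $c_S$. By (5), the cost of guaranteeing $A_T\le\epsilon^2$ is asymptotically
$$2L\Delta\,\epsilon^{-4}\,(\sigma_F^2+k\sigma_S^2)(c_F+c_S/k).$$
A period $k>1$ improves on the corresponding SGD guarantee exactly when $kc_F\sigma_S^2<c_S\sigma_F^2$. Over real $k>0$, the expression is smallest at $k=(\sigma_F/\sigma_S)\sqrt{c_S/c_F}$.

## 5. Related Work

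The scheme and its first analysis are due to Vlaar & Leimkuhler (2022). The closest general theory concerns delayed gradients. Stich & Karimireddy (2020) obtain the rate $O(L\Delta\tau/T+\sqrt{L\Delta\sigma^2/T})$ for delay $\tau$, with each sample applied once and stepsizes below a small multiple of $1/(L\tau)$. Our argument for small stepsizes adapts their virtual iterates and their separation of bias from noise. See also Mania et al. (2017) and, for momentum, Liu et al. (2020). Reaching the exact threshold takes a different argument, given in Lemmas B.2 and B.3.

Sun et al. (2017) use continuous-time energy estimates for asynchronous coordinate descent. Adding kinetic energy to the loss is classical for the heavy-ball method, and for $k=1$ our stepsize condition is the one of Zavriev & Kostyuk (1993).

Block methods (Xu & Yin, 2015; Cai et al., 2023), masked training (Mohtashami et al., 2022) and randomized layer selection (Gruntkowska et al., 2025) also compute partial gradients. They freeze the inactive parameters, so their guarantees do not cover linear drift. Ishikawa (2023) reuses stale gradient components across the levels of a multilevel Monte Carlo estimator, rather than across parameter groups.

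## 6. Discussion and Future Work

**Constants.** The constant $C_\mu$ produced by our proof is large. We identify the exact coefficients only in the limit $hLk\to0$.

**Momentum.** Sharpness is proved for $\mu=0$. For $\mu>0$ we claim only that $hLk<2(1-\mu)$ is sufficient.

**Schedules.** For unsynchronized schedules, Proposition A.1 and Theorem 3.4 place the threshold for $hLk$ between $\sqrt3$ and $2$. We have not determined its value.

## 7. Conclusion

Without momentum, multirate SGD with linear drift has the same stepsize threshold as its slowest group running alone. Its worst-case noise floor weights the variance of each group by its period. Up to a universal constant, adding time scales has no further cost.

## References

- Cai, X., Song, C., Wright, S. J., and Diakonikolas, J. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*, 2023.
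- Gear, C. W. and Wells, D. R. Multirate linear multistep methods. *BIT*, 24, 1984.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23, 2013.
- Gruntkowska, K., Maziane, Y., Qu, Z., and Richtárik, P. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Ishikawa, K. On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent. arXiv:2310.02402, 2023.
- Liu, Y., Gao, Y., and Yin, W. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27, 2017.
- Mohtashami, A., Jaggi, M., and Stich, S. U. Masked training of neural networks with partial gradients. *AISTATS*, 2022.
- Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020.
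- Sun, T., Hannah, R., and Yin, W. Asynchronous coordinate descent under more realistic assumptions. *NeurIPS*, 2017.
- Vlaar, T. and Leimkuhler, B. Multirate training of neural networks. *ICML*, 2022. arXiv:2106.10771.
- Xu, Y. and Yin, W. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM J. Optim.*, 25, 2015.
- Zavriev, S. K. and Kostyuk, F. V. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.*, 4, 1993.

---

**Conventions for the appendices.** Replacing $(f,\xi,h)$ by $(f/L,\xi/L,hL)$ leaves the iterates unchanged. We therefore take $L=1$, except in Section B.5, and write $\rho=hk$. For a random sequence $X$, set
$$\|X\|_T^2=\frac1T\sum_{t<T}\mathbb E\|X^t\|^2,\qquad B=\|u\|_T^2 .$$
All iterates are square integrable, by induction. The *descent lemma* is the standard inequality
$$f(\varphi)\le f(\theta)+\langle\nabla f(\theta),\varphi-\theta\rangle+\tfrac L2\|\varphi-\theta\|^2 .$$

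## A. A Variant without Synchronization

**Proposition A.1.** *Let $\mu=0$ and let Assumptions 3.1 and 3.2 hold. Suppose each group is refreshed at step $0$ and then at arbitrary deterministic steps at most $k$ apart. Put $\sigma^2=\sum_j\sigma_j^2$. If $\rho=hLk<\sqrt3$, then*
$$A_T\le5\,\frac{\Delta/(hT)+\rho\sigma^2}{1-\rho/\sqrt3}.$$

*Proof.* Interpolate the iterates linearly, with one step lasting time $h$, and cut all windows at time $hT$. The function $g(t)=\nabla f(\theta(t))$ satisfies $\|g'\|\le\|G\|$ almost everywhere.

Let $\lambda_j(t)$ be the time left in the current window of group $j$. On each window, $G_j$ is constant and the mean of $\lambda_j^2$ is at most $\rho^2/3$. Fubini's theorem and Cauchy–Schwarz give
$$\int\langle g-u,G\rangle=\sum_j\int\lambda_j\langle g_j',G_j\rangle\ge-\frac{\rho}{\sqrt3}\int\|G\|^2 .$$
We also have $\int\langle g,G\rangle=f(\theta^0)-f(\theta^T)\le\Delta$, $\mathbb E\langle u,G\rangle=\mathbb E\|u\|^2$ and $\|G\|_T^2\le B+\sigma^2$. Hence
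$$(1-\rho/\sqrt3)B\le\Delta/(hT)+\rho\sigma^2/\sqrt3 .$$

Cauchy–Schwarz within each window gives
$$\|\nabla f(\theta^t)-u^t\|_T^2\le\frac{k^2}2\|\nabla f(\theta^{t+1})-\nabla f(\theta^t)\|_T^2\le\frac{\rho^2}2(B+\sigma^2).$$
Thus $A_T\le5B+\sqrt3\rho\sigma^2$. The claim follows because $5/\sqrt3+\sqrt3<5$. ∎

## B. Convergence Analysis

Put
$$R=\frac{2\Delta/(\gamma T)+\gamma V}{2-\gamma k},\qquad\delta=\frac{\rho}{(1-\mu)^2},\qquad\Phi(K)=K\sqrt B+\sqrt{KV}.$$
The function $\Phi$ is increasing and concave. Since $\gamma V\le2R$,
$$\varepsilon:=\gamma\,\Phi\Bigl(\frac k{1-\mu}\Bigr)\le\delta\sqrt B+\sqrt{2\delta R}.\tag{6}$$
We bound $B$ first for $\delta\le1/100$ and then for the remaining stepsizes.

### B.1. Displacements and Small Stepsizes

**Lemma B.1.** *For every period $K$ we have $\|\theta^t-\theta^{K\lfloor t/K\rfloor}\|_T\le\gamma\Phi(K)$. Moreover,*
$$\|\nabla f(\theta^t)-u^t\|_T\le\sqrt2\,\varepsilon.\tag{7}$$

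*Proof.* Fix integers $K,b_j\ge0$ and deterministic sets $I_j(t)\subset[t-b_j-K,\,t-b_j)$. We claim that
$$X_j^t=\sum_{r\in I_j(t)}G_j^r\quad\text{satisfies}\quad\|X\|_T\le\Phi(K).\tag{8}$$
The exact gradients contribute at most $K\sqrt B$ by Cauchy–Schwarz, because each index $r$ occurs for at most $K$ values of $t$. The noise in $X_j^t$ is a combination of orthogonal variables $\xi_j$, with coefficients in $[0,k_j]$ that sum to at most $K$. Its second moment is therefore at most $Kk_j\sigma_j^2$. This proves (8).

Now $p_j^t=\sum_{i\ge0}\mu^iG_j^{t-ik_j}$. Applying (8) for each $i$ gives the first assertion.

Groups with the same period share their refresh times. Also $\Phi(K)^2\le(K/k)\Phi(k)^2$ for $K\le k$, and the distinct periods sum to at most $2k$. Summing over the distinct periods gives
$$\|\nabla f(\theta^t)-u^t\|_T^2\le\sum_K\gamma^2\Phi(K)^2\le2\gamma^2\Phi(k)^2\le2\varepsilon^2 .\qquad∎$$

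Define the virtual iterates $y^t=\theta^0-\gamma\sum_{r<t}G^r$. Then
$$\theta_j^t-y_j^t=\gamma\sum_{i\ge0}(1-\mu)\mu^i\sum_{t-ik_j\le r<t}G_j^r .$$
By (8) and Jensen's inequality,
$$\|\theta-y\|_T\le\gamma\sum_i(1-\mu)\mu^i\Phi(ik)\le\varepsilon .$$
With $s(t)=k\lfloor t/k\rfloor$, (8) also gives $\|y^t-y^{s(t)}\|_T\le\varepsilon$. Together with (7), these estimates yield $\|\nabla f(y^{s(t)})-u^t\|_T\le4\varepsilon$.

Apply the descent lemma from $y^s$ to $y^{s+k}$ in every cycle. The noise of that cycle has mean zero given $\mathcal F_s$. As in (8), the second moment of $\sum_{t=s}^{s+k-1}G^t$, averaged over cycles, is at most $\Phi(k)^2$. Summing over cycles and dividing by $\gamma T$, we obtain
$$B-4\varepsilon\sqrt B\le\frac{\Delta}{\gamma T}+\frac{\gamma\Phi(k)^2}{2k}\le\frac\Delta{\gamma T}+\frac{\gamma V}2+\varepsilon\sqrt B\le R+\varepsilon\sqrt B .$$
By (6), $\varepsilon\sqrt B\le\delta B+\sqrt{\delta/2}\,(B+R)$. Consequently
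$$B\le\frac{1+4\sqrt\delta}{1-5\sqrt\delta}R\le(1+18\sqrt\delta)R\qquad\text{if }\delta\le\tfrac1{100}.\tag{9}$$

### B.2. One Cycle without Noise

Let one step last time $h$, so that a cycle is the interval $[0,\rho]$. Group $j$ has windows of length $\kappa_j=hk_j$, and $\kappa_j\le\rho/2$ for fast groups. Write $\lfloor t\rfloor_j$ for the start of the window containing $t$. Unmarked integrals are over $[0,\rho]$.

A *cycle path* is a continuous path $z$ with $z'=-w$, where each $w_j$ is constant on the windows of group $j$. Write $a=w_S$, which is constant, and $v=w_F$. Define
$$q(P,t)=\langle\nabla_Sf(P)-\nabla_Sf(z(0)),a\rangle+t\|a\|^2,\qquad q(t)=q(z(t),t),$$
$$U=\int\|v\|^2,\qquad Q=\int q+\tfrac38\rho U .$$
The quantity $q$ measures how much better the slow groups fare than they would under maximal curvature.

For any points $P_1,P_2$ and times $t_1<t_2$, with $d=t_2-t_1$, we have
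$$\|\nabla_Ff(P_2)-\nabla_Ff(P_1)\|^2\le\|P_2-P_1\|^2-d^2\|a\|^2+2d\,[q(P_2,t_2)-q(P_1,t_1)].\tag{10}$$
Indeed, put $b=\nabla_Sf(P_2)-\nabla_Sf(P_1)$. By smoothness, the left side is at most $\|P_2-P_1\|^2-\|b\|^2$. Adding $\|b+da\|^2\ge0$ gives (10).

**Lemma B.2.** *Every cycle path satisfies $q\ge-U/2$ and $Q\ge0$. With $\hat u_j(t)=\nabla_jf(z(\lfloor t\rfloor_j))$,*
$$f(z(\rho))\le f(z(0))-\int\langle\hat u,w\rangle+\frac{\rho^2}2\|a\|^2+\frac{15}{32}\rho U-\frac Q4 .$$

*Proof.* Put $g(t)=\nabla_Ff(z(t))$. The chain rule gives
$$f(z(\rho))-f(z(0))=-\rho\langle\nabla_Sf(z(0)),a\rangle+\frac{\rho^2}2\|a\|^2-\int q-\int\langle g,v\rangle.\tag{11}$$
We bound $\int q$ from below in two ways.

First, apply (10) to $z(0)$ and $z(t)$. This gives
$$q(t)\ge-\frac1{2t}\Bigl\|\int_0^tv\Bigr\|^2\ge-\frac U2 .$$
The quadratic form $v\mapsto\int t^{-1}\|\int_0^tv\|^2dt$ has kernel $\ln(\rho/\max\{r,r'\})$. Its squared Hilbert–Schmidt norm is $2\int r\ln^2(\rho/r)\,dr=\rho^2/2$. Hence $\int q\ge-\rho U/(2\sqrt2)\ge-3\rho U/8$, that is, $Q\ge0$.

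Second, $g$ and $q$ are Lipschitz in time. Letting $d\to0$ in (10) gives $\|g'\|^2\le\|v\|^2+2q'$ almost everywhere. Since $q(0)=0$,
$$\int q=\int(\rho-t)q'\ge\frac12\int(\rho-t)\bigl(\|g'\|^2-\|v\|^2\bigr).\tag{12}$$

Let $\lambda_j(t)$ be the time left in the current window of group $j$. Fubini's theorem gives
$$\int\langle g-\hat u_F,v\rangle=\sum_{j\text{ fast}}\int\lambda_j\langle g_j',v_j\rangle .$$
Young's inequality and (12) then yield
$$\int\langle g-\hat u_F,v\rangle+\frac34\int q\ge-\sum_{j\text{ fast}}\int\Bigl[\frac{2\lambda_j^2}{3(\rho-t)}+\frac38(\rho-t)\Bigr]\|v_j\|^2.\tag{13}$$

Consider a window of length $\kappa\le\rho/2$ that starts at $\rho-\beta$, where $\beta\in[\kappa,\rho]$. On this window $\lambda_j/(\rho-t)\le\kappa/\beta$. The mean of the bracket is therefore at most
$$\frac{\kappa^2}{3\beta}+\frac38\Bigl(\beta-\frac\kappa2\Bigr).$$
This expression is convex in $\beta$. Its endpoint values are $25\kappa/48$ and $\frac38\rho+\kappa\bigl(\frac\kappa{3\rho}-\frac3{16}\bigr)$, and both are at most $3\rho/8$.

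As $v_j$ is constant on each window, the right side of (13) is at least $-3\rho U/8$. Substituting this and $\frac14\int q=Q/4-3\rho U/32$ into (11) proves the lemma. ∎

The noise will be absorbed by the term $-Q/4$ and by the gap between $15/32$ and $1/2$.

### B.3. One Cycle with Noise

**Lemma B.3.** *Let $z$ be a square-integrable random cycle path, with $z(0)$ and $a$ measurable for a $\sigma$-field $\mathcal F$. Let $W$ be a continuous process such that*
$$W(0)=0,\qquad\mathbb E[W(t)\mid\mathcal F]=0,\qquad\mathbb E\|W(t)-W(t')\|^2\le\nu|t-t'| .$$
*Put $\theta=z-W$ and $u_j(t)=\nabla_jf(\theta(\lfloor t\rfloor_j))$. Then*
$$\mathbb Ef(\theta(\rho))\le\mathbb E\Bigl[f(\theta(0))-\int\langle u,w\rangle+\frac\rho2\int\|w\|^2-\frac{\rho U}{64}\Bigr]+6\rho\sqrt{\nu\,\mathbb EU}+\frac{\rho\nu}2 .$$

*Proof.* Let $D(t)=\nabla_Ff(\theta(t))-\nabla_Ff(z(t))$, so that $\mathbb E\|D(t)\|^2\le\nu t$. The error $e=u-\hat u$ vanishes on slow groups and equals $D_j(\lfloor t\rfloor_j)$ on fast groups. We need a bound on $e$ that involves neither $\|a\|$ nor the number of scales.

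*Step 1: increments of $D$.* Suppose that
$$P_2-P_1=z(t_2)-z(t_1)-\omega,\qquad \mathbb E[\omega\mid\mathcal F]=0 .$$
Then $\mathbb E\langle a,\omega_S\rangle=0$, so (10) gives
$$\frac{\mathbb E\|\nabla_Ff(P_2)-\nabla_Ff(P_1)\|^2}{t_2-t_1}\le2\,\mathbb E\Bigl[q(P_2,t_2)-q(P_1,t_1)+\int_{t_1}^{t_2}\|v\|^2\Bigr]+\frac{2\,\mathbb E\|\omega\|^2}{t_2-t_1}.\tag{14}$$

Fix a fast window length $\kappa$. Let $t$ lie inside a window that starts at $\tau$, and put $t^+=(t+\rho)/2$. Sum (14) along the chain
$$(\theta(0),0)\to(\theta(\tau),\tau)\to(\theta(t),t)\to(z(t^+),t^+),$$
omitting the first link if $\tau=0$. The values of $q$ telescope. The three values of $\omega$ are $W(\tau)$, $W(t)-W(\tau)$ and $-W(t)$, and they contribute at most $4\nu+4\nu t/(\rho-t)$. Keeping only the middle link on the left gives
$$\mathbb E\|\nabla_Ff(\theta(t))-\nabla_Ff(\theta(\tau))\|^2\le\kappa\Bigl(2\,\mathbb E[q(t^+)+U]+\frac{4\nu\rho}{\rho-t}\Bigr).$$
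The same bound holds with $z$ in place of $\theta$, by taking $\omega=0$ throughout. So $\mathbb E\|D(t)-D(\tau)\|^2$ is at most four times the right side. It is also at most $4\nu\rho$.

For nonnegative numbers, $\min\{X+Y,Z\}\le X+\sqrt{YZ}$. Since $q+U\ge0$, it follows that
$$\mathbb E\|D(t)-D(\tau)\|^2\le8\kappa\,\mathbb E[q(t^+)+U]+8\nu\rho\sqrt{\frac\kappa{\rho-t}} .$$
Moreover $\int(q(t^+)+U)\,dt\le2\int(q+U)\le2(Q+\rho U)$. Integrating in $t$, with $\tau=\tau(t)$, gives
$$\int\mathbb E\|D(t)-D(\tau)\|^2dt\le16\kappa\,\mathbb E(Q+\rho U)+16\nu\rho\sqrt{\kappa\rho}.\tag{15}$$

*Step 2: summing over scales.* Distinct window lengths differ by a factor of at least two. Hence at most $17$ fast lengths exceed $2^{-18}\rho$. For each of these, the groups of that length together contribute at most $\nu\rho^2$ to $\mathbb E\int\|e\|^2$.

For the remaining groups use
$$\|e_j(t)\|^2\le2\|D_j(t)\|^2+2\|D_j(t)-D_j(\lfloor t\rfloor_j)\|^2 .$$
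The first terms contribute at most $2\int\nu t\,dt=\nu\rho^2$ in total. For the second terms, apply (15) once for each distinct length. These lengths satisfy $\sum\kappa\le2^{-17}\rho$ and $\sum\sqrt\kappa\le2^{-7}\sqrt\rho$. Altogether,
$$\mathbb E\int\|e\|^2\le19\nu\rho^2+2^{-12}\rho\,\mathbb E(Q+\rho U).$$
Since $Q\ge0$, Cauchy–Schwarz gives
$$\mathbb E\int\langle e,w\rangle\le5\rho\sqrt{\nu\,\mathbb EU}+\frac{\mathbb E(Q+\rho U)}{64}.\tag{16}$$

*Step 3: the endpoint.* Let $z^\circ$ have slow part $z_S(\rho)$ and fast part $z_F(0)$. This point is $\mathcal F$-measurable, so $\mathbb E\langle\nabla f(z^\circ),W(\rho)\rangle=0$. Also $\|z(\rho)-z^\circ\|^2\le\rho U$. The descent lemma at $z(\rho)$ therefore gives
$$\mathbb Ef(\theta(\rho))\le\mathbb Ef(z(\rho))+\rho\sqrt{\nu\,\mathbb EU}+\rho\nu/2 .$$
Combine this with Lemma B.2 and (16). The coefficient of $Q$ is negative, and the coefficient of $\rho U$ is $\frac{15}{32}+\frac1{64}=\frac12-\frac1{64}$. ∎

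### B.4. Proof of Theorem 3.3

Suppose first that $\delta>1/100$. In the cycle starting at step $s$, separate the noise drawn during that cycle:
$$\zeta_j^t=\sum_{i\ge0:\ t-ik_j\ge s}\mu^i\,\xi_j^{\tau_j(t)-ik_j},\qquad w^t=p^t-\zeta^t .$$
The slow part of $w$ is constant and $\mathcal F_s$-measurable. In continuous time put $W(t)=\int_0^t\zeta$. The orthogonality argument used for (8), followed by Minkowski's inequality in $i$, shows that $W$ satisfies the hypotheses of Lemma B.3 with
$$\nu=\frac{hV}{(1-\mu)^2}.$$
If $z(0)=\theta^s$ and $z'=-w$, then $z-W$ is the linear interpolation of the iterates.

Let $w_{j,1},\dots,w_{j,N_j}$ be the values of $w_j$ on its $N_j=k/k_j$ windows, and put $w_{j,0}=p_j^{s-1}$. On window $i$ we have $u_{j,i}=w_{j,i}-\mu w_{j,i-1}$. Hence
$$\langle u_{j,i},w_{j,i}\rangle\ge(1-\mu)\|w_{j,i}\|^2+\frac\mu2\bigl(\|w_{j,i}\|^2-\|w_{j,i-1}\|^2\bigr).\tag{17}$$

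At the end of the cycle, $p_j^{s+k-1}=w_{j,N_j}+\zeta_j^{s+k-1}$ and $\sum_j\kappa_j\mathbb E\|\zeta_j^{s+k-1}\|^2\le\nu$. The cross terms of slow groups have mean zero, and $\sum_{j\text{ fast}}\kappa_j\|w_{j,N_j}\|^2\le U$. Therefore
$$\sum_j\kappa_j\mathbb E\|p_j^{s+k-1}\|^2\le\sum_j\kappa_j\mathbb E\|w_{j,N_j}\|^2+2\sqrt{\nu\,\mathbb EU}+\nu.\tag{18}$$

Define the energy
$$\mathcal E_s=\mathbb E\Bigl[f(\theta^s)+\frac\mu2\sum_j\kappa_j\|p_j^{s-1}\|^2\Bigr].$$
Lemma B.3, (17) and (18) give
$$\mathcal E_{s+k}\le\mathcal E_s-\Bigl(1-\mu-\frac\rho2\Bigr)\mathbb E\int\|w\|^2-\frac{\rho\,\mathbb EU}{64}+(6\rho+\mu)\sqrt{\nu\,\mathbb EU}+\frac{(\rho+\mu)\nu}2 .$$
Since $\rho<2(1-\mu)$, we have $6\rho+\mu\le12$ and $\rho+\mu\le2$. By Young's inequality, the last three terms sum to at most $2306\nu/\rho$. Summing over the $hT/\rho$ cycles gives
$$\frac{(1-\mu)(2-\gamma k)}2\,\|w\|_T^2\le\frac\Delta{hT}+\frac{2306\,\nu}{\rho^2}.\tag{19}$$

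The relation $u_{j,i}=w_{j,i}-\mu w_{j,i-1}$ also gives
$$\int\|u\|^2\le4\int\|w\|^2+2\sum_j\kappa_j\|p_j^{s-1}\|^2 .$$
The last sum vanishes in the first cycle. In later cycles its mean is at most $2\nu$ plus twice the value of $\mathbb E\int\|w\|^2$ in the preceding cycle. Thus $B\le8\|w\|_T^2+4\nu/\rho$.

Now $\rho>(1-\mu)^2/100$, $h=(1-\mu)\gamma$ and $\nu=\gamma V/(1-\mu)$. So (19) yields $B\le C_\mu'R$, where $C_\mu'$ depends only on $\mu$.

Combining this with (9), we have $B\le(1+C_\mu''\sqrt\delta)R$ for every admissible stepsize, with $C_\mu''=\max\{18,10C_\mu'\}$. Finally, (6) and (7) give
$$\sqrt{A_T}\le(1+\sqrt2\,\delta)\sqrt B+2\sqrt{\delta R}.$$
Since $\delta=\rho/(1-\mu)^2<2/(1-\mu)$, squaring proves (4). ∎

**Remark B.4.** For $\mu=0$, we have $w=u$ and (18) is not needed. The proof then uses only two properties of the noise. It is centered given the history at the start of its cycle, and its sum over any $K$ steps has second moment at most $KV$, with fractional steps allowed. If a fresh sample is drawn at the stale point at every step, both properties hold with $V=\sum_j\sigma_j^2$.

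### B.5. Proof of Theorem 4.1

Here we restore $L$. Number the steps of a cycle $0,\dots,k-1$, and put $a=G_S^0$ and $X^t=\sum_{i<t}G_F^i$. For $t\ge1$,
$$|\langle\nabla_Sf(\theta^t)-\nabla_Sf(\theta^0),a\rangle|\le hL_S\|a\|\sqrt{t^2\|a\|^2+\|X^t\|^2}\le hL_S\Bigl(t\|a\|^2+\frac{\|X^t\|^2}{2t}\Bigr).$$
Summing the descent lemma over the cycle gives
$$\begin{aligned}f(\theta^k)\le{}&f(\theta^0)-h\sum_t\langle u^t,G^t\rangle+\frac{h^2k\Lambda}2\|a\|^2\\&+\frac{h^2L}2\sum_t\|G_F^t\|^2+\frac{h^2L_S}2\sum_{t=1}^{k-1}\frac{\|X^t\|^2}t .\end{aligned}$$

Let $b_i=\mathbb E\|u_F^i\|^2$. Since $u_F^i$ is orthogonal to the noise drawn at step $i$ or later,
$$\mathbb E\|X^t\|^2\le t\sum_{i<t}b_i+2\sigma_F\sum_{i<t}\sqrt{ib_i}+t\sigma_F^2 .$$
Therefore
$$\begin{aligned}\sum_{t=1}^{k-1}\frac{\mathbb E\|X^t\|^2}t&\le\sum_i(k-1-i)b_i+2\sigma_F\sum_{i\ge1}\sqrt{ib_i}\,\ln\frac ki+k\sigma_F^2\\&\le(k-1)\sum_ib_i+3k\sigma_F^2 .\end{aligned}$$
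The last step uses Young's inequality and $\sum_{i=1}^k\ln^2(k/i)\le2k$.

Take expectations and sum over cycles. Since $L_S\le L$, we obtain $B\le R'$, where $R'$ is the fraction in Theorem 4.1.

Only the slow gradient is stale, so Lemma B.1 gives $\sqrt{A_T}\le\sqrt B+hL_S\Phi(k)$. Using $kL_S\le\Lambda$ and $hL_SV\le2R'$,
$$\sqrt{A_T}\le\bigl(1+h\Lambda+\sqrt{2h\Lambda}\bigr)\sqrt{R'}\le\bigl(1+\sqrt{h\Lambda}\bigr)^2\sqrt{R'} .\qquad∎$$

## C. Worst-Case Examples

### C.1. Proof of Theorem 3.4

For $r\ge0$ and every integer $K\ge1$,
$$\frac1K\sum_{i=0}^{K-1}\Bigl(1-\frac{ir}K\Bigr)^2=1-r\frac{K-1}K+r^2\frac{(K-1)(2K-1)}{6K^2}\ge\max\Bigl\{\frac14,1-r\Bigr\}.\tag{20}$$
The bound $1/4$ holds because the minimum over $r$ is $1-3(K-1)/(4K-2)$.

**Parts (i) and (ii).** Take $f=y^2/2$, where $y$ is a slow coordinate with $(y^0)^2=2\Delta$. Then
$$y^{mk+i}=(1-\rho)^m(1-ih)\,y^0\qquad(0\le i<k).$$
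If $\rho\ge2$, then $|1-\rho|\ge1$. If $\rho<2$, then $\sum_m(1-\rho)^{2m}=1/(\rho(2-\rho))$. Both claims now follow from (20).

**Part (iii), quadratic example.** Give each group one coordinate. Take $f=\|\theta\|^2/2$ and independent symmetric noises $\pm\sigma_j$, and put $\rho_j=hk_j$. If a coordinate equals $x$ at a refresh, it equals $(1-ih)x-ih\xi_j$ after $i\le k_j$ further steps. Its second moment at refreshes thus tends to $\rho_j\sigma_j^2/(2-\rho_j)$. By (20),
$$\liminf_TA_T\ge\max\Bigl\{\frac14,1-\rho\Bigr\}\sum_j\frac{\rho_j\sigma_j^2}{2-\rho_j}.\tag{21}$$
The sum is at least $hV/2$, and $(1-\rho)(1-\rho/2)\ge1-3\rho/2$. This gives the factor $1-3\rho/2$.

Inequality (21) also gives the factor $1/80$ if $\rho\le1.9$, and the factor $1/8$ if the slow groups account for at least half of $V$.

**Part (iii), amplification of fast noise.** It remains to treat
$$\eta:=2-\rho<\tfrac1{10},\qquad V_F:=\sum_{j\text{ fast}}k_j\sigma_j^2>V/2 .$$
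We construct a loss on which fast noise sustains an oscillation of one slow coordinate $y$.

Give each fast group with $\sigma_j>0$ the coordinates $x_{j,1},\dots,x_{j,k/k_j}$, and put $d_j=hk_j\sigma_j$. Define
$$N^2=\sum_{j,i}d_j^2=\rho hV_F,\qquad Y=\frac N{20\sqrt\eta},\qquad b=\frac{\eta Y(1+\rho)}{\rho\cos(1/10)}\le2\eta Y,$$
$$\psi(x)=\frac1{N^2}\sum_{j,i}d_j^2\cos\frac{\pi x_{j,i}}{d_j},\qquad f(x,y)=\frac{1-\eta}2y^2+10bY\sin\Bigl(\frac y{10Y}\Bigr)\psi(x).$$
The loss ignores all other coordinates and is bounded below.

We have $|\psi|\le1$, $\|\nabla\psi\|\le\pi/N$ and $\|\nabla^2\psi\|\le\pi^2/N^2$. Hence
$$|\partial_y^2f|\le1-\frac{4\eta}5,\qquad\|\nabla_x\partial_yf\|\le\frac{\pi\sqrt\eta}{10},\qquad\|\nabla_x^2f\|\le\frac{\pi^2}{20}<\frac12 .$$
Since $(\pi\sqrt\eta/10)^2\le\frac{4\eta}5\cdot\frac12$, the Hessian has norm at most one.

Start at $x=0$, $y=Y$, with no noise on $y$. At the $i$th refresh of group $j$ in each cycle, let its noise be $\pm\sigma_j$ along coordinate $i$, with an independent fair sign.

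By induction, the coordinates of group $j$ are multiples of $d_j$ at each of its refreshes. Indeed, $\nabla_jf$ vanishes at such points, so the next window moves a single coordinate by exactly $\pm d_j$. Every coordinate moves once per cycle. Thus $\psi=(-1)^m$ at the start of cycle $m$.

If $(y,\psi)=(Y,1)$ at the start of a cycle, then at its end
$$y=Y-\rho\bigl[(1-\eta)Y+b\cos(1/10)\bigr]=(1-\rho-\eta)Y=-Y .$$
In the same way, $(y,\psi)=(-Y,-1)$ leads back to $y=Y$.

By (20) with $r=2$, the root mean square of $y$ over each cycle is at least $Y/2$. That of $\partial_yf$ is therefore at least $(1-\eta)Y/2-b\ge Y/4$. For every multiple $T$ of $k$,
$$A_T\ge\frac{Y^2}{16}=\frac{\rho hV_F}{6400\,\eta}\ge10^{-4}\frac{hV}{2-\rho}.\qquad∎$$

### C.2. Proof of Proposition 3.5

Let $f$ depend only on a slow coordinate $y$, with $f=y^2/2$ for $|y|\le1$ and $f=|y|-1/2$ otherwise. Use the two equally likely sample losses $f\pm y$, and start at $y=0$. The hypotheses of (2) hold with $L=1$, $M=4$, $\ell=2$ and $\Delta=0$. For $h=k^{-2}$, the right side of (2) equals $32/(3k^2)$.

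If $|y|\le1$ at a refresh, every later value $(1-ih)y\mp ih$ in that window also lies in $[-1,1]$. The iterates therefore coincide with those of the quadratic example, with $\sigma_S=1$, $\sigma_F=0$ and $\rho=1/k$. By (21),
$$\liminf_TA_T\ge\frac{k-1}{2k^2}=\frac{3(k-1)}{64}\cdot\frac{32}{3k^2}.\qquad∎$$
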